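# LINEAR COMBINATIONS OF ENTROPIES AS CONTRASTS FOR BLIND SEPARATION: WHICH WEIGHTS AND WHAT DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study separation criteria formed from a finite linear combination, with weights of either sign, of joint entropies of finite impulse response filterings of each reconstructed source. For instantaneous mixtures of stationary sources, such a criterion is a contrast exactly when it is a nonnegative combination of conditional entropies, with or without the orthogonality constraint. For convolutive mixtures of stationary Markov sources of order $p$, a contrast of this kind must contain an entropy of dimension at least $p+1$, which is sharp. This bound already holds for ergodic sources if the criterion is valid for instantaneous mixtures. For other weights we use sources with two ergodic components. The proof constructs Markov processes of order $p$ which imitate a hidden Markov process, up to a bounded error in entropy, in all linear projections of dimension at most $p$.

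## 1. INTRODUCTION

In blind separation one observes $\mathbf X=\mathbf{AS}$, where the components of $\mathbf S$ are independent stationary sources and $\mathbf A$ is an unknown invertible matrix or matrix filter. One looks for $\mathbf B$ such that the components of $\mathbf Y=\mathbf{BX}$ are the sources, up to their order and to a scaling or filtering of each. Such a $\mathbf B$ is called separating. A criterion is a *contrast* for a class of sources if, for all sources in the class, some separating $\mathbf B$ minimizes it [1, 2]. All our sources have finite variance and finite entropy rate.

Pham [1] obtains contrasts from the superadditive functionals of Huber [3]. His examples include the entropy of several consecutive samples, the conditional entropy of one sample given its predecessors, the entropies of filter bank outputs, and averages of these. For convolutive mixtures, the entropy of a single sample suffices when the sources are linear processes [1], and entropies of dimension $p+1$ suffice when they are Markov of order $p$ [4].

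Entropies are hard to estimate in high dimension, so one would like to replace them by combinations of low dimensional ones. The natural replacements, such as expansions in pairwise mutual information, have negative weights. This work determines how far such replacements can go. Section 2 finds all the weights which give a contrast for instantaneous mixtures. Section 3 shows that no choice of filters and weights lowers the dimension $p+1$ for convolutive mixtures.

Earlier negative results concern other functionals, such as Rényi entropies [5]. Entropy power inequalities for linear images are given in [6, 7, 8]. There the images carry positive weights and Gaussian variables are extremal, whereas Gaussian sources will not decide our question. Nonlinear sources in convolutive mixtures can be handled by deflation [9] or by criteria using whole polyspectra [10], which are not of the form considered here.

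We borrow several ideas. Condition (e) below is the analogue of a known condition for the concavity of Kikuchi entropies [11, 12]. The additive secret sharing which we use is that of Ito, Saito and Nishizeki [13]. Bounding a projected density by Fourier analysis and the Brascamp–Lieb inequality is a method of Ball [14] (see also [15]). Exchanging two frequency bands is the familiar permutation ambiguity of frequency domain methods.

Our results concern theoretical criteria built from Shannon entropies. The counterexamples are designed for the purpose, and they say nothing about performance on typical signals.

We write $h$ for differential entropy, $H$ for discrete entropy and $Y(1:m)$ for the vector of $m$ consecutive samples. Besides the standard facts of [16], we use two tools. The first is the data processing inequality for independent vectors:

$$h(U+V+W)-h(U+V)\le h(V+W)-h(V).\tag{1}$$

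The second is the Zamir–Feder inequality [6]: if the $\xi_t$ are independent with common entropy $h_0$ and the $v_t$ span $\mathbb R^k$, then $h(\sum v_t\xi_t)\ge kh_0+\frac12\log\det\sum v_tv_t^{\mathrm T}$. It extends to convergent series, since adding independent terms increases entropy. Together with the Gaussian upper bound, it shows that a nondegenerate $k$-dimensional linear function $U$ of independent uniform variables satisfies

$$h(U)=\tfrac12\log\det\operatorname{cov}(U)+O_k(1).\tag{2}$$

## 2. ENTROPY CONTRASTS FOR INSTANTANEOUS MIXTURES

### 2.1. The admissible weights

An *entropy functional* of a stationary process $Y$ is a finite sum

$$F(Y)=\sum_{i\ge1} c_i\,h_i(Y),\qquad h_i(Y)=h(L_iY),\qquad \sum_i c_id_i=1.\tag{3}$$

Here the $c_i$ are real, $L_i$ is a $d_i\times m$ matrix of rank $d_i\ge1$, and $L_iY$ is short for $L_iY(1:m)$. Thus $L_i$ is a bank of $d_i$ filters. The *dimension* of $F$ is $\max d_i$. The length $m$ is arbitrary.

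The normalization makes $Q=e^F$ of class II: it is translation invariant and $Q(aY)=|a|Q(Y)$. It is superadditive if $Q^2(X+Z)\ge Q^2(X)+Q^2(Z)$ for independent sources $X,Z$. The associated criterion is

$$C(\mathbf B)=\sum_kF(Y_k)-\log|\det\mathbf B|.\tag{4}$$

Let $E_i$ be the row space of $L_i$, viewed as a space of finitely supported sequences. Up to an additive constant, $h_i$ depends only on $E_i$ and is unchanged by a time shift of $E_i$. We therefore merge terms until no $E_i$ is a shift of another, and we put $E_0=\{0\}$, $d_0=0$, $h_0=0$.

Write $i\prec j$ if some shift of $E_i$ is a proper subspace of $E_j$. In that case $h_j-h_i$ is, up to a constant, the conditional entropy of $d_j-d_i$ filter outputs given $d_i$ others. A set $\Gamma$ of nonzero indices is an *upper set* if $i\in\Gamma$ and $i\prec j$ imply $j\in\Gamma$.

**Proposition 2.1** *For an entropy functional $F$, the following are equivalent.*

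*(a) $F=\sum_{i\prec j}w_{ij}(h_j-h_i)$ with all $w_{ij}\ge0$, the index $i=0$ being allowed.*

*(b) $e^F$ is superadditive.*

*(c) The criterion (4) is a contrast for any number of sources.*

*(d) The criterion (4) is a contrast for two ergodic sources of equal variance, when $\mathbf A$ and $\mathbf B$ are restricted to be orthogonal.*

*(e) $\sum_{i\in\Gamma}c_i\ge0$ for every upper set $\Gamma$.*

Thus filtering, conditioning and averaging, the operations of [1], already produce every contrast of the form (3)–(4).

**Examples**

- 1: Let $F(Y)=h[Y(2)+Y(1)]+h[Y(2)-Y(1)]-h[Y(1)]$. On Gaussian processes this equals $h[Y(2)|Y(1)]+\log2$, so it gives a contrast for Gaussian sources using scalar entropies only. It does not give one in general, because the last term alone forms an upper set.

- 2: With $I$ denoting mutual information, the pairwise expansion $h[Y(0)]-\sum_{\tau=1}^rw_\tau I[Y(0);Y(\tau)]$ gives a contrast exactly when all $w_\tau\ge0$ and $\sum w_\tau\le1$. The choice $w_\tau=1$ fails as soon as two lags are used.

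- 3: A combination $\sum_kw_k\,h[Y(k)|Y(1:k-1)]$ with $\sum w_k=1$ gives a contrast exactly when all $w_k\ge0$. Linear extrapolation towards the entropy rate is therefore excluded.

### 2.2. Proof of Proposition 2.1

*(a) implies (b).* Let $(U,V)$ and $(U',V')$ be independent, with $U,U'$ of dimension $k$. Then $h(U+U'|V+V')\ge h(U+U'|V,V')$. The entropy power inequality and the convexity of $\log(e^x+e^y)$ give

$$e^{2h(U+U'|V,V')/k}\ge e^{2h(U|V)/k}+e^{2h(U'|V')/k}.$$

Hence each $\exp[(h_j-h_i)/(d_j-d_i)]$ is superadditive. So is their weighted geometric mean $e^F$, by Hölder's inequality.

*(b) implies (c), and (c) implies (d).* The first implication is Proposition 2.3 of [1]. The second is immediate.

*(e) implies (a).* By Farkas' lemma it suffices to show that $\sum c_iy_i\ge0$ whenever $y_0=0$ and $y_i\le y_j$ for all $i\prec j$. For $s>0$ the set $\{i:y_i>s\}$ is an upper set, and integrating (e) over $s$ gives the claim.

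*(d) implies (e).* Suppose that $\sum_{\Gamma}c_i<0$ for an upper set $\Gamma$. We construct two sources such that adding the second to the first raises essentially only the entropies indexed by $\Gamma$.

**Step 1: a process of nearly the same entropy in every bank.** Take integers $N\ge m$ and $n$. Let the $U(t)$ be independent and uniform on $\{1,\dots,n\}$. Let $\theta$ be transcendental over the field generated by the entries of the $L_i$. Put

$$V(t)=\sum_{j=1}^N\theta^jU(t-j),$$

and let $V'$ be an independent copy of $V$.

An entry of $L_iV$ is a polynomial in $\theta$, so it determines the coefficients of that polynomial. These are $N$ consecutive outputs of a nonzero filter applied to $U$, each involving a value of $U$ absent from the earlier ones. On the other hand, $L_i(V+V')$ is a function of at most $N+m$ values of $U+U'$. Therefore

$$N\log n\le H(L_iV)\le H[L_i(V+V')]\le(N+m)\log(2n).\tag{5}$$

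**Step 2: a copy of $V$ which only the banks in $\Gamma$ can read.** Let $G_1,\dots,G_r\subset\mathbb R^N$ be the zero space and all shifts, supported in $\{1,\dots,N\}$, of the $E_i$ with $i\notin\Gamma$. Since $\Gamma$ is an upper set, no $G_k$ contains a shift of an $E_j$ with $j\in\Gamma$. A real vector space is not a finite union of proper subspaces. So we can choose $v_k\perp G_k$ which is not orthogonal to any shift, supported in $\{1,\dots,N\}$, of any such $E_j$.

Cut time into blocks of length $N$. In each block, encode the values of $V$ as one element of a cyclic group $\mathbb Z_M$. Split this element into shares $b_1,\dots,b_r\in\{0,\dots,M-1\}$, drawn uniformly subject to having it as their sum modulo $M$, with fresh randomness in each block. Any $r-1$ shares are independent of $V$. On the block, put

$$W=\sum_{k=1}^r\zeta^kb_kv_k,\qquad X=V+W,$$

where $\zeta$ is transcendental over the field generated by all the numbers chosen so far.

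Consider a window of $m$ times lying inside a block. By transcendence, $L_iX$ determines the pair $(L_iV,L_iW)$, and $L_i(X+V')$ determines the pair $(L_i(V+V'),L_iW)$. Moreover $L_iW$ carries exactly those shares whose vectors $v_k$ are not annihilated by the bank at this position. Put

$$\Delta_i=H[L_i(X+V')]-H(L_iX).$$

If $i\in\Gamma$, all shares are seen, so $L_iW$ determines $L_iV$ and $\Delta_i=H(L_iV')$. If $i\notin\Gamma$, a share is missing, so $L_iW$ is independent of $V$ and $\Delta_i=H[L_i(V+V')]-H(L_iV)$. For a window meeting two blocks we still have $0\le\Delta_i\le H(L_iV')$.

Now place the blocks at a uniformly random offset, which makes $X$ stationary and ergodic. Conditioning on the offset changes each entropy by at most $\log N$, and the window meets two blocks with probability less than $m/N$. By (5),

$$\frac{\Delta_i}{N\log n}=\mathbf 1_\Gamma(i)+O(m/N)+o(1)\qquad(n\to\infty).$$

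Taking first $N$ and then $n$ large, we obtain $\sum c_i\Delta_i<-1$.

**Step 3: densities and orthogonality.** Add independent Gaussian white noises of variance $\varepsilon^2$ to $X$ and $V'$, and call the results $X_*$ and $Z$. For a finite valued vector $\xi$ and an independent nondegenerate Gaussian vector $G$, one has $h(\xi+\varepsilon G)-h(\varepsilon G)\to H(\xi)$. Thus

$$F(X_*+Z)-F(X_*)\to\sum c_i\Delta_i+\tfrac12\log2<0 .$$

Fix $\varepsilon$ so that the left side is negative. Apply to the sources $X_*$ and $Z/\delta$ the rotation of angle $\arctan\delta$. The criterion changes by

$$F(X_*+Z)-F(X_*)+F(Z-\delta^2X_*)-F(Z)-\log(1+\delta^2).$$

Since $Z$ contains Gaussian white noise, (1) and the Gaussian upper bound give $F(Z-\delta^2X_*)\to F(Z)$. Hence the change is negative for small $\delta$.

We may take $\delta$ so small that the second source has the larger variance. To equalize the variances, add to the first source an independent i.i.d. two valued sequence, rarely nonzero and of suitable amplitude. This changes each entropy by at most the entropy of $m$ terms of that sequence, which is arbitrarily small. All orthogonal separating matrices give the same value of $C$, so (d) fails. ∎

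## 3. ENTROPY CONTRASTS FOR CONVOLUTIVE MIXTURES

### 3.1. The necessary dimension

The filters $\mathbf A$ and $\mathbf B$ now have real absolutely summable impulse responses and everywhere invertible frequency responses. We use the same letter for a filter and its frequency response, and $\int$ for the mean over $[-\pi,\pi]$. The criterion is

$$C(\mathbf B)=\sum_kF(Y_k)-\int\log|\det\mathbf B|.\tag{6}$$

Replacing $\mathbf B$ by $\mathbf B\star\mathbf A$ changes the last term by a constant, so we take $\mathbf A$ to be the identity.

For Markov sources of order $p$, the functional $F(Y)=h[Y(p+1)|Y(1:p)]$ gives a contrast [4]. Indeed $F(Y_k)$ is at least the entropy rate of $Y_k$, with equality for the sources. The sum of these rates is at least the entropy rate of $\mathbf Y$, which is that of $\mathbf S$ plus $\int\log|\det\mathbf B|$. This functional has dimension $p+1$.

To state the converse, fix a smooth even function $\vartheta$ equal to $0$ for $|\lambda|\le0.48\pi$ and to $\pi/2$ for $0.52\pi\le|\lambda|\le\pi$. Let

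$$\mathbf B_*=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\-\sin\vartheta&\cos\vartheta\end{pmatrix}.$$

**Proposition 3.1** *Let $p\ge1$ and let $F$ be an entropy functional of dimension at most $p$.*

*(i) Suppose that $F$ satisfies the conditions of Proposition 2.1. For every $\Delta>0$ there are two bounded ergodic Markov sources of order $p$ such that*

$$C(\mathbf B_*)\le C(\mathbf B)-\Delta\quad\text{for every separating }\mathbf B,$$

*and the two outputs of $\mathbf B_*$ are dependent.*

*(ii) For arbitrary weights, either $C$ is unbounded below for two i.i.d. uniform sources, or the conclusion of (i) holds with sources having two ergodic components each.*

*Consequently, the least dimension of an entropy functional for which (6) is a contrast for all stationary Markov sources of order $p$ is exactly $p+1$.*

**Examples**

- 1: The marginal entropy, which gives a contrast for linear sources [1], fails for some ergodic first order Markov sources. So does every finite average of scalar entropies of filter outputs.

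- 2: The conditional entropy fails as soon as the Markov order is underestimated by one. Conditioning on $p-1$ arbitrarily long linear combinations of past and future samples does not repair it.

The sources which defeat $F$ most easily have a memory much longer than $m$. The main step is to turn them into Markov sources of order $p$ without any filter being able to profit from the change.

### 3.2. Markov imitation of a hidden Markov process

A *projection of dimension $k$* of a bounded process $S$ is a vector $MS=\sum_tv_tS(t)$, where the $v_t\in\mathbb R^k$ are absolutely summable and span $\mathbb R^k$.

**Proposition 3.2** *Let $x(t)$ be an integer valued function of a stationary finite Markov chain $\sigma(t)$ whose finite dimensional probabilities are rational. Assume that $x$ is centered and has a bounded spectral density. Let $\tilde S=x+\tilde J$, where $\tilde J$ is an independent i.i.d. sequence, uniform on $[-\frac12,\frac12]$.*

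*For every $p\ge1$ there is a stationary Markov process $S=x+J$ of order $p$, with bounded transition density and $|J|\le\frac12$, such that*

$$|h(MS)-h(M\tilde S)|\le C_p$$

*for all projections of dimension at most $p$. The constant $C_p$ depends only on $p$. Given the chain, the $J(t)$ are centered and uncorrelated. If the chain is ergodic, so is $S$.*

**Proof.** We store the hidden state in the fractional parts of $p$ consecutive samples.

**Step 1: the labels.** Enlarge the state so that $\sigma(t)$ determines the block $x(t-p+1:t)$. Let $q\ge2$ be a common denominator of the conditional probabilities of $\sigma(t)$ given this block. For each value of the block, partition $\mathbb Z_q$ among the compatible states in proportion to these probabilities. Draw $u(t)$ uniformly from the part belonging to $\sigma(t)$, with fresh randomness at each time. Then $u(t)$ is uniform and independent of $x(t-p+1:t)$, and the two together determine $\sigma(t)$.

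Take independent uniform $r_1(t),\dots,r_{p-1}(t)\in\mathbb Z_q$ and put

$$r_0(t)=u(t)-\sum_{i=1}^{p-1}r_i(t-i),\qquad \ell(t)=(r_0(t),\dots,r_{p-1}(t)).$$

The label $\ell(t)$ takes $N=q^p$ values. Each $u(t)$ has $p$ shares, one in each of the labels at times $t-p+1,\dots,t$, and different $u(t)$ have disjoint sets of shares. Hence, for a set $T$ of times:

- (P1) If $|T|<p$, the labels on $T$ are jointly uniform and independent of the whole process $x$.
- (P2) If $|T|=p$, they are jointly uniform and independent of $x_T=(x(t))_{t\in T}$.

For (P2), note that $T$ holds a complete set of shares only if $T=\{t-p+1,\dots,t\}$. That set belongs to $u(t)$, which is uniform and independent of $x_T$.

**Step 2: writing a label in a fractional part.** For any $\varepsilon>0$, the interval $[-\frac12,\frac12]$ can be partitioned into $N$ symmetric sets of measure $1/N$ whose uniform densities $f_\ell$ and characteristic functions $\varphi_\ell$ satisfy

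$$\sup|\varphi_\ell-\varphi|\le\varepsilon,\qquad \sup (f_\ell\star f_{\ell'})\le3\quad(\ell\ne\ell'),\tag{7}$$

where $\varphi(s)=\sin(s/2)/(s/2)$.

To see this, cut $[0,\frac12]$ into $\nu$ equal intervals of $N$ equal cells each. Label the cells of each interval by an independent uniform permutation, and reflect. Then $\mathrm E\varphi_\ell=\varphi$ and $\mathrm E(f_\ell\star f_{\ell'})\le N/(N-1)\le2$. Changing one permutation changes a value of either function by $O(N^2/\nu)$. By the bounded difference inequality [17], a deviation of fixed size at a given point has probability exponentially small in $\nu$. For fixed $N$ and $\varepsilon$ only $O(\nu)$ points need checking, because the convolutions are piecewise linear and $\varphi_\ell(s)$ is 1-Lipschitz and $O(\nu N/|s|)$. So (7) holds with positive probability for large $\nu$.

Given all the preceding variables, draw the $J(t)$ independently with densities $f_{\ell(t)}$. Almost surely $S(t)=x(t)+J(t)$ determines $x(t)$ and $\ell(t)$. Given everything generated up to time $t$, the law of $S(t+1)$ depends only on $\sigma(t)$ and on the $r_i(t+1-i)$, $1\le i<p$. All of these are functions of $S(t-p+1:t)$. Thus $S$ is Markov of order $p$, with transition density at most $N$. It is a stationary function of the chain and an independent i.i.d. sequence, which gives the claim on ergodicity. The symmetry of the $f_\ell$ gives the claim on $J$.

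It remains to compare entropies. An invertible transformation of $\mathbb R^k$ changes both by the same amount, so assume $\sum v_tv_t^{\mathrm T}=\mathbf I$. Put $a_t=|v_t|^2\le1$, so that $\sum a_t=k\le p$. For a small $\eta<1/(p+1)$, let

$$T=\{t:a_t>1-\eta\}.$$

Then $|T|\le p$. We choose $\eta$ in Step 3 and $\varepsilon$ in Step 4, both independently of $M$.

**Step 3: the case $|T|=p$.** Here $k=p$ and $\sum_{t\notin T}a_t<p\eta$. Multiplying by the inverse of the matrix $(v_t)_{t\in T}$, we replace $MS$ by $S_T+\Xi$, where $\Xi$ is a linear function of the other samples. Likewise $M\tilde S$ becomes $\tilde S_T+\tilde\Xi$. Since $x$ has a bounded spectral density, we can fix $\eta$, depending only on $x$ and $p$, so that $\mathrm E|\Xi|^2\le1$ and $\mathrm E|\tilde\Xi|^2\le1$. Now

$$h(S_T+\Xi)=H(x_T)-H(x_T|S_T+\Xi)+h(J_T+\Xi\,|\,x_T).\tag{8}$$

The vector $x_T$ differs from the rounding of $S_T+\Xi$ by an integer vector of second moment $O_p(1)$. So the middle term is $O_p(1)$. The last term is at most $O_p(1)$, by the Gaussian bound.

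To bound it below, use (P2). Given $x_T$, the density of $J_T+\Xi$ has the form

$$\rho=N^{-p}\sum_{\boldsymbol\ell}\Big(\bigotimes_{t\in T}f_{\ell_t}\Big)\star\mu_{\boldsymbol\ell},$$

where $\mu_{\boldsymbol\ell}$ is the conditional law of $\Xi$. The inner product of the summands indexed by $\boldsymbol\ell$ and $\boldsymbol\ell'$ is at most $\prod_t\sup(f_{\ell_t}\star f_{\ell'_t})$. Each factor is at most $N$ for equal labels and at most $3$ otherwise. Hence $\|\rho\|_2^2\le4^p$, and by Jensen's inequality the entropy of $\rho$ is at least $-p\log4$.

So (8) equals $H(x_T)+O_p(1)$. The same holds for $\tilde S$, for which the last term of (8) is at least $h(\tilde J_T)=0$.

**Step 4: the case $|T|<p$.** Let $J^*$ equal $J$ on $T$ and $\tilde J$ elsewhere. By (P1), $x+J^*$ has the law of $\tilde S$. Condition on $x$ and on all the labels. The characteristic functions of $MJ$ and $MJ^*$ are then $\Phi_0\Phi_1$ and $\Phi_0\Phi_2$, where

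$$\Phi_0(\xi)=\prod_{t\in T}\varphi_{\ell(t)}(v_t\cdot\xi),\quad \Phi_1(\xi)=\prod_{t\notin T}\varphi_{\ell(t)}(v_t\cdot\xi),\quad \Phi_2(\xi)=\prod_{t\notin T}\varphi(v_t\cdot\xi).$$

The function $\varphi_\ell-\varphi$ is even, vanishes at $0$ and has exponential type $\frac12$. Bernstein's inequality for its second derivative and (7) give $|\varphi_\ell(s)-\varphi(s)|\le\varepsilon\min(1,s^2)$. For small $\varepsilon$, both $|\varphi|$ and $|\varphi_\ell|$ are therefore at most $e^{-c\min(1,s^2)}$, with an absolute $c>0$. Replacing the factors one at a time, and putting $z=\sum_{t\notin T}\min\{1,(v_t\cdot\xi)^2\}$, we get

$$|\Phi_1-\Phi_2|\le\varepsilon z\,e^{-c(z-1)}=O(\varepsilon)\tag{9}$$

uniformly in $\xi$ and $M$.

The same exponential bound, together with $\int_{\mathbb R}|\varphi_\ell|^2=2\pi N$, gives

$$\int_{\mathbb R}|\varphi_\ell|^r\le K\,r^{-1/2}\qquad(r\ge2),\tag{10}$$

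and likewise for $\varphi$, with $K\ge1$ depending only on $N$.

The geometric Brascamp–Lieb inequality [14] states that, for nonnegative $g_t$ and with zero vectors omitted,

$$\int_{\mathbb R^k}\prod_tg_t(v_t\cdot\xi/\sqrt{a_t})^{a_t}\,d\xi\le\prod_t\Big(\int_{\mathbb R} g_t\Big)^{a_t}.$$

(For infinitely many $t$, replace the tail of $\sum v_tv_t^{\mathrm T}$ by $k$ rank one terms carrying Gaussian factors, and use Fatou's lemma.) Apply it to $g_t(s)=|\varphi_{\ell(t)}(\sqrt{a_t}\,s)|^{r_t}$, with $r_t=2/a_t$ on $T$ and $r_t=(2-2\eta)/a_t$ off $T$. The definition of $T$ ensures $r_t\ge2$, and also $a_tr_t\ge1$. So $\int_{\mathbb R} g_t\le K$ by (10). The same argument works with $\varphi$ off $T$, and thus

$$\int_{\mathbb R^k}|\Phi_0|^2|\Phi_j|^{2-2\eta}\le K^p\qquad(j=1,2).$$

With (9), this yields $\|\Phi_0\Phi_1-\Phi_0\Phi_2\|_2^2=O(K^p\varepsilon^{2\eta})$.

Apply Plancherel's theorem and average over $x$ and the labels. The densities of $MS$ and $M\tilde S$ have bounded $L^2$ norms and bounded second moments, and their $L^2$ distance tends to $0$ with $\varepsilon$, all uniformly in $M$. Entropy is uniformly continuous under these conditions. Indeed, the two bounds make the integral of $|\rho\log\rho|$ outside a large ball uniformly small, and inside the ball one uses

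$$|y\log y-y'\log y'|=O\big(|y-y'|^{1/2}+|y-y'|(y+y')\big).$$

For small $\varepsilon$ the two entropies therefore differ by at most $1$. ∎

### 3.3. Proof of Proposition 3.1

Each source will be white noise plus a loud intermittent signal, of low frequency in the first source and of high frequency in the second. The criterion will prefer to collect both loud signals in one output. The amplitude $R$ tends to infinity, and implied constants depend only on $F$, $p$ and the fixed smooth filters.

**Step 1: a model.** Fix a smooth even frequency response $\psi_1$ with values in $[0,1]$, equal to $1$ on $\Omega=\{|\lambda|\le0.45\pi\}$ and to $0$ for $0.48\pi\le|\lambda|\le\pi$. Let $\psi_2(\lambda)=\psi_1(\lambda+\pi)$. Let $w$ be the least positive integer such that their impulse responses have energy at most $R^{-2}$ outside $[-w,w]$, and put $P=20(m+w)$. By smoothness, $\log P=o(\log R)$.

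We use a stationary gate $\chi(t)\in\{0,1\}$ and a companion $\bar\chi$ of the same law.

- In case (i), $\chi$ has period $2P$ and a uniform phase, and equals $1$ at $P+m$ consecutive times per period. Its companion is its shift by $P$.
- In case (ii), $\chi$ is a fair bit, constant in time, and $\bar\chi=1-\chi$.

In both cases, every interval of $m$ times lies within $\{\chi=1\}$ or within $\{\bar\chi=1\}$. Also, $\chi$ vanishes on $[1-w,m+w]$ with probability at least $0.45$.

The model sources are

$$\hat S_j=R\,\psi_j\star(\chi_je_j)+e_j'\qquad(j=1,2),$$

where $\chi_1,\chi_2$ are gates, $e_j,e_j'$ are i.i.d. uniform on $[-1,1]$, and all six processes are independent. For an output $Y$ of a filter $\mathbf B$, let $\Sigma$ be the covariance matrix of $Y(1:m)$ *in this model, given the gates*. Put

$$\mathcal F(\Sigma)=\tfrac12\sum_ic_i\log\det(L_i\Sigma L_i^{\mathrm T}).$$

**Step 2: the Markov sources.** We construct sources of order $p$ for which

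$$F(Y)=\mathrm E\,\mathcal F(\Sigma)+O(\log P),\tag{11}$$

uniformly over all outputs of all filters.

Drop the index $j$, and let $0<\delta\le1$. Choose a positive integer $D$ and a finitely supported integer sequence $\kappa$ such that $\kappa/D$ is within $\delta$ of the impulse response of $R\psi$ in $\ell^1$. For an integer $n\ge R/\delta$, put

$$x=\kappa\star(\chi b)+b',$$

where $b$ and $b'$ are independent i.i.d. sequences, uniform on $\{-n,\dots,n\}$ and $\{-Dn,\dots,Dn\}$ respectively. Proposition 3.2 applies, the state being the gate's phase or bit together with finitely many values of $b$ and $b'$. Our source is $S/(Dn)$. It is ergodic in case (i) and has two ergodic components in case (ii). From now on $S$ and $\tilde S$ denote the processes divided by $Dn$.

Let $M$ be a projection of dimension at most $p$, and let $\Sigma_M$ be the covariance of $M\hat S$ given the gate. The conditional covariances of $MS$ and $M\tilde S$ are within absolute constant factors of $\Sigma_M$, because the white component dominates the approximation errors.

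To bound the entropy below, add to $\tilde S$ the term $\kappa\star(\chi J')/(Dn)$, with $J'$ a new i.i.d. sequence uniform on $[-\frac12,\frac12]$. Given the gate, the result is linear in the independent uniform variables $b+J'$ and $b'+\tilde J$, so (2) applies to it. The covariance of the added term is at most a constant times that of $(b'+\tilde J)/(Dn)$. By (1) and (2), the addition raises the entropy of the projection by only $O(1)$. Hence

$$h(M\tilde S)\ge h(M\tilde S|\chi)\ge\tfrac12\mathrm E\log\det\Sigma_M-O(1).$$

The gate takes at most $2P$ values, so Proposition 3.2 and the Gaussian upper bound give

$$h(MS|\chi)=\tfrac12\mathrm E\log\det\Sigma_M+O(\log P).\tag{12}$$

This proves (11) for an output involving one source.

If both sources are involved, condition on the gates and write $L_iY=U+V$, with one term from each source. Their model covariances $\Sigma_U,\Sigma_V$ are nonsingular. Choose coordinates in which both are diagonal, and let $I$ be the set of coordinates where $\Sigma_U$ is the larger. The chain rule gives

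$$h(U+V)\ge h(U_I)+h(V_{I^c}|V_I)\ge h(U)-h(U_{I^c})+h(V)-h(V_I).$$

Bounding the two subtracted terms by their Gaussian values, we find

$$h(U+V)-\tfrac12\log\det(\Sigma_U+\Sigma_V)\ge\big[h(U)-\tfrac12\log\det\Sigma_U\big]+\big[h(V)-\tfrac12\log\det\Sigma_V\big]-O(1).$$

The left side is also at most $O(1)$. Averaging over the gates and using (12) completes the proof of (11).

**Step 3: a bound on $\mathcal F$.** All the matrices $\Sigma$ which occur satisfy

$$\mathcal F(\Sigma)\ge\tfrac12\log\lambda_{\min}(\Sigma)-O(1).\tag{13}$$

In case (i), condition (a) expresses $\mathcal F$ as a nonnegative combination of log-determinants of Schur complements, provided that each smaller bank is shifted so as to lie in the larger one. We use this version of $\mathcal F$. By stationarity, the shifts affect neither $F$ nor $\mathrm E\,\mathcal F(\Sigma)$. It is nondecreasing in $\Sigma$, and $\mathcal F(a\mathbf I)=\frac12\log a+O(1)$. This gives (13), and also

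$$\mathcal F(\Sigma)\le\tfrac12\log\lambda_{\max}(\Sigma)+O(1).\tag{14}$$

In case (ii), $\Sigma$ is a positive definite Toeplitz matrix. Let $g$ be the stable autoregressive filter of order $m-1$ which produces this covariance from unit white noise. Then $2\int\log|g|$ is the logarithm of the prediction error variance, which is at least $\log\lambda_{\min}(\Sigma)$. We may assume that $C$ is bounded below for i.i.d. uniform sources. Applying that bound to $\operatorname{diag}(g,1)$ and using (2) gives (13).

**Step 4: separating filters.** Let $Y=g\star S_1$. Let $\alpha$ and $\beta$ be the means of $\log|g|$ on $\Omega$ and on its complement, so that

$$\int\log|g|=0.45\,\alpha+0.55\,\beta.$$

Regard a unit vector $a\in\mathbb R^m$ as a filter. Up to a reflection and shift of the time index,

$$3\,a^{\mathrm T}\Sigma a=R^2\|\chi\cdot(a\star g\star\psi_1)\|_2^2+\|a\star g\|_2^2.\tag{15}$$

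The frequency response of $a$ satisfies $|a|\le\sqrt m$. It also satisfies $\int\log|a|\ge-m\log2$, by the standard bound on the coefficients of a polynomial in terms of its Mahler measure. So the means of $\log|a|$ on $\Omega$ and on its complement are bounded below. Jensen's inequality on the complement, applied to the last term of (15), gives for every value of the gate

$$\tfrac12\log\lambda_{\min}(\Sigma)\ge\beta-O(1).\tag{16}$$

Now let $a$ and $\bar a$ be unit minimizers of (15) for $\chi$ and $\bar\chi$, and put $y=g\star\psi_1$. By the covering property of the gates, each coefficient of $a\star\bar a\star y$ equals the corresponding coefficient of either $\bar a\star[\chi\cdot(a\star y)]$ or $a\star[\bar\chi\cdot(\bar a\star y)]$. Therefore

$$\|a\star\bar a\star y\|_2^2\le m\,\|\chi\cdot(a\star y)\|_2^2+m\,\|\bar\chi\cdot(\bar a\star y)\|_2^2.$$

By Jensen's inequality on $\Omega$, the left side is at least $e^{2\alpha-O(1)}$. For at least one of $\chi$ and $\bar\chi$, and so with probability at least $\frac12$, it follows that

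$$\tfrac12\log\lambda_{\min}(\Sigma)\ge\log R+\alpha-O(1).\tag{17}$$

We can thus give total weight $0.45$ to (17) and $0.55$ to (16). By (11) and (13),

$$F(g\star S_1)-\int\log|g|\ge0.45\log R-O(\log P).$$

The same holds for $S_2$, with $\Omega$ shifted by $\pi$. Hence, uniformly over separating filters,

$$C(\mathbf B)\ge0.9\log R-o(\log R).\tag{18}$$

**Step 5: the filter $\mathbf B_*$.** Its determinant is $1$. In the model its outputs are

$$\hat Y_1=R\,\psi_1\star(\chi_1e_1)+R\,\psi_2\star(\chi_2e_2)+\cos\vartheta\star e_1'+\sin\vartheta\star e_2',$$

$$\hat Y_2=-\sin\vartheta\star e_1'+\cos\vartheta\star e_2'.$$

For the second output, $\Sigma=\mathbf I/3$. For the first, $\lambda_{\max}(\Sigma)=O(R^2)$ always, and $\lambda_{\max}(\Sigma)=O(1)$ when both gates vanish on $[1-w,m+w]$. This event has probability at least $0.45^2>0.2$.

The bound (14) holds for these matrices in case (ii) as well. There $3\Sigma=\mathbf I+R^2(\chi_1\mathbf T_1+\chi_2\mathbf T_2)$ with fixed positive definite $\mathbf T_1,\mathbf T_2$, so the condition number of $\Sigma$ is bounded. By (11),

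$$C(\mathbf B_*)\le0.8\log R+o(\log R).$$

Comparison with (18) gives a gap larger than $\Delta$ when $R$ is large.

It remains to show that the outputs are dependent. In the model, the cumulant of $(\hat Y_1,\hat Y_1,\hat Y_2,\hat Y_2)$ at a common time is $2\operatorname{cum}_4(e')\sum_t\gamma_t^2\gamma_t'^2$, where $\gamma$ and $\gamma'$ are the impulse responses of $\cos\vartheta$ and $\sin\vartheta$. It is nonzero, since $\gamma_0\gamma_0'>0$. For fixed $R$ and $\delta\to0$, the Markov sources can be coupled so as to converge uniformly to the model sources. The cumulant is therefore nonzero for small $\delta$, and none of the preceding estimates depends on $\delta$. ∎
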